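# Weight Libraries for Which a Unique Balancing Set Guarantees Bipartite Consensus of Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness of the nontrivial balancing set (NBS) is necessary for bipartite consensus on a matrix-weighted network, but on weakly connected networks it has to be supplemented by further conditions. This study asks when those conditions can be removed by a suitable choice of the finite library from which the weights are drawn. For structurally balanced networks, a unique NBS suffices on every topology if and only if an explicit operator on subgroups of $\mathbb R^d$ has no nonzero finitely generated fixed point. The criterion is decidable for rational weights, and it is arithmetic in nature: in one family it holds exactly when the parameter is not an algebraic integer. The same operator defines a depth $h$ that governs the worst convergence rate with $N$ agents. For rational weights this rate is of exact order $N^{-2h}$, exponentially small, or eventually zero. For imbalanced networks, where uniqueness must be strengthened, depth one always guarantees bipartite consensus, whereas at depth two the question is undecidable.

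## I. Introduction

Agents that interact through both cooperative and antagonistic links may split into two groups that converge to opposite values. This behavior is called bipartite consensus. On a connected network with scalar weights it occurs exactly under structural balance [2]. With matrix weights [3], [4], a semidefinite edge ignores some directions of the state space, and the outcome also depends on how the null spaces of the weights are arranged.

An algebraic characterization in terms of the Laplacian was given in [5]. Wang et al. [6] introduced the nontrivial balancing set (NBS). They proved that its uniqueness is always necessary, and is sufficient when the definite edges contain a spanning tree. Networks without such a tree are called weakly connected. For these, Wang, Shao, Tan and Li [1] supplement uniqueness with four conditions on the semidefinite paths between the continents, which are the parts spanned by definite trees. One condition requires the paths to be node-independent. More recent work on positive weights combines the null spaces of paths iteratively [7], [8]. All of these tests examine the paths of one network at a time.

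In the examples of [1], the weights of several networks are taken from one short list of matrices. This suggests placing the extra requirement on the list. *For which finite libraries of weight matrices does a unique NBS guarantee bipartite consensus, however the agents are wired?* Such a library could be certified once and then used on networks of any size. The closest result known to us is in rigidity theory. Kitson [9] proved a corresponding cut condition sufficient for frameworks with exactly $d$ edge colours in $\mathbb R^d$, and showed that it can fail with more.

We answer the question for structurally balanced networks by a necessary and sufficient condition (Theorem III.3). We also determine the worst convergence rate that a rational library permits (Theorem III.4). For imbalanced networks we give a sufficient condition, and prove that no algorithm can recognize all the libraries that work (Theorem III.6).

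Section II formulates the problem, and Section III states the main results. Section IV gives examples and a comparison with earlier work. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

A nonzero symmetric matrix $A$ that is positive or negative semidefinite has sign $\mathbf{sgn}(A)=\pm1$, and $|A|=\mathbf{sgn}(A)A$. Sums of sets are Minkowski sums, and $\Gamma^{(m)}=\Gamma+\dots+\Gamma$ has $m$ summands. A *subgroup* of $\mathbb R^d$ is an additive subgroup, not necessarily closed. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the library, but never on the network or its size.

For fixed subspaces $T_1,\dots,T_r$ of $\mathbb R^d$,

$$\operatorname{dist}\Big(y,\bigcap_iT_i\Big)\le C\sum_i\operatorname{dist}(y,T_i),\tag{1}$$

because both sides define norms on $\mathbb R^d/\bigcap_iT_i$.

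### B. Graph Theory

(**Graph**) A network $\mathcal G$ is a simple undirected graph on $N\ge2$ agents. Each edge $e=(i,j)$ carries a nonzero symmetric $d\times d$ weight $A_e$ with $|A_e|\succeq0$. We write $s_e=\mathbf{sgn}(A_e)$ and $S_e=\mathbf{null}(A_e)$. The edge is *definite* if $S_e=\{0\}$. The *continents* are the subgraphs induced on the components of the graph of definite edges. The network is *weakly connected* if it has more than one continent.

(**Laplacian**) The Laplacian $L$ is the symmetric matrix with

$$x^TLx=\sum_{e=(i,j)}(x_i-s_ex_j)^T|A_e|(x_i-s_ex_j).\tag{2}$$

We call (2) the *energy* of the state $x$. Thus $Lx=0$ if and only if $x_i-s_ex_j\in S_e$ on every edge.

(**Directional graph**) For $0\ne v\in\mathbb R^d$, let $\mathcal G_v$ be the spanning signed subgraph formed by the edges with $v\notin S_e$.

**Definition II.1 (Nontrivial Balancing Set [6]).** The balancing set of a partition $\sigma\in\{\pm1\}^N$ consists of the edges with $\sigma_i\ne s_e\sigma_j$. It is an *NBS* if some $v\neq0$ lies in the null spaces of all its weights, or equivalently if $\sigma\otimes v\in\mathbf{null}(L)$ for some $v\ne0$. The NBS is *unique* if exactly one pair $\pm\sigma$ has this property. The network is *structurally balanced* if some balancing set is empty.

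For imbalanced networks we also need to exclude partitions of only some of the agents.

**Definition II.2 (Strong Uniqueness).** The NBS of $\sigma$ is *strongly unique* if $\pm\sigma$ are the only nonzero $z\in\{0,\pm1\}^N$ such that $z\otimes v\in\mathbf{null}(L)$ for some $v\ne0$.

### C. Problem Statement

The agents follow $\dot x=-Lx$, so $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\mathbf{null}(L)$. Following the characterization in [5], we say that the network achieves *bipartite consensus* if

$$\mathbf{null}(L)=\{\sigma\otimes w:w\in W\}$$

for some $\sigma\in\{\pm1\}^N$ and some subspace $W\ne\{0\}$. This implies that the NBS is strongly unique.

**Definition II.3 (Library).** A *library* $\mathcal L$ is a finite set of nonzero positive semidefinite $d\times d$ matrices, at least one of which is definite. It is *rational* if all entries are rational. A network is *over* $\mathcal L$ if every $|A_e|$ belongs to $\mathcal L$.

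The problem is to find the libraries for which the necessary condition on the NBS is also sufficient on all networks over $\mathcal L$.

### D. Network Properties

The gauge transformation $x_i\mapsto\sigma_ix_i$, $s_e\mapsto\sigma_is_e\sigma_j$ preserves the spectrum and all the properties above. We may therefore assume that a given NBS has $\sigma=\mathbf 1$, so that it consists of the negative edges. A balanced network can likewise be made *positive*, meaning that all $s_e=1$.

**Lemma II.4.**

1. A structurally balanced network has a unique NBS if and only if every $\mathcal G_v$ is connected. The NBS is then strongly unique.
2. Suppose the NBS of $\sigma=\mathbf 1$ is strongly unique. Then each $\mathcal G_v$ either is connected with only positive edges (*positive type*), or has a negative cycle in every component (*negative type*).

*Proof.* By (2), $z\otimes v\in\mathbf{null}(L)$ if and only if $z_i=s_ez_j$ on every edge of $\mathcal G_v$. In a positive network this says that $z$ is constant on each component of $\mathcal G_v$, which proves the first part. In general, a component without a negative cycle is the support of a solution $z\in\{0,\pm1\}^N$. Strong uniqueness forces $z=\pm\mathbf 1$, and $\mathcal G_v$ is then of positive type. ∎

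**Remark II.5.** Our constructions use parallel edges and negative loops, with $L$ still defined by (2). To obtain a simple network, replace each edge $e=(i,j)$ by a path $i,i_e,j_e,j$. Give the middle edge the weight $A_e$, and the outer edges a positive definite weight from $\mathcal L$.

Extending states by $x_{i_e}=x_i$ and $x_{j_e}=x_j$ preserves energy and gives a bijection between the Laplacian null spaces. Hence balance, uniqueness, strong uniqueness and bipartite consensus are unaffected. Each edge adds two agents.

## III. Main Results

This section attaches an operator to a library, and then applies it to balanced and to imbalanced networks.

### A. Persistent Groups and Depth

Let $\mathcal S$ be the set of null spaces of the matrices in $\mathcal L$. As $v$ ranges over the nonzero vectors, the family $\{S\in\mathcal S:v\notin S\}$ takes finitely many values $\mathcal S_1,\dots,\mathcal S_M$. These can be listed by linear algebra. Indeed, a family occurs exactly when the intersection of the null spaces outside it is nonzero and lies in none of its members.

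We write $\mathcal G_a$ for the directional graph whose edges have $S_e\in\mathcal S_a$. Every $\mathcal G_a$ contains the definite edges.

**Definition III.1 (Persistent Group, Depth).** For a subgroup $\Lambda\subseteq\mathbb R^d$, put

$$\Phi(\Lambda)=\bigcap_{a=1}^M\ \sum_{S\in\mathcal S_a}(S\cap\Lambda).\tag{3}$$

The group $\Lambda$ is *persistent* if $\Phi(\Lambda)=\Lambda$. Let $U_0=\mathbb R^d$ and $U_{k+1}=\Phi(U_k)$. The *depth* $h$ of $\mathcal L$ is the least $k$ with $U_k=\{0\}$, and is $\infty$ if there is no such $k$.

The operator $\Phi$ is monotone, satisfies $\Phi(\Lambda)\subseteq\Lambda$, and maps subspaces to subspaces. Hence either $1\le h\le d$, or $h=\infty$ and $U_d$ is a nonzero persistent subspace. Every persistent group lies in every $U_k$.

We next turn point sets into networks. Two points are *$a$-adjacent* if their difference lies in a member of $\mathcal S_a$. They are *$a$-linked in $X$* if a chain of $a$-adjacent points of $X$ joins them.

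For a finite set $X\subset\mathbb R^d$, let $\mathcal G(X)$ have the points of $X$ as agents. For each $a$, insert a spanning forest of the $a$-adjacency graph. Give each of its edges a positive weight from $\mathcal L$ whose null space belongs to $\mathcal S_a$ and contains the difference of the endpoints. Then $\mathcal G(X)$ has at most $M\operatorname{card}(X)$ edges, and $a$-linked points lie in one component of $\mathcal G(X)_a$. The *position state* $x_p=p$ has zero energy.

The difficulty is that points added to connect one directional graph must themselves be connected in all the others. The next lemma handles all of them at once.

**Lemma III.2.** Let $\Gamma\subset\mathbb R^d$ be finite with $0\in\Gamma$. Suppose that for each $\gamma\in\Gamma$ and each $a$ we are given a decomposition

$$\gamma=\sum_{S\in\mathcal S_a}\gamma_{a,S},\qquad\gamma_{a,S}\in S.$$

Let $P_a$ be the set of partial sums of the decompositions with index $a$, taken in a fixed order and including $0$. For $m\ge1$ put

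$$P=P_1+\dots+P_M,\qquad X=\Gamma^{(m)}+P.$$

Then, for every $a$, each point of $X$ is $a$-linked in $X$ to a point of $P$, and each point of $\Gamma^{(m)}$ is $a$-linked in $X$ to $0$.

*Proof.* The set $P_a$ contains $\Gamma$, and each of its points is $a$-linked to $0$ in $P_a$. Fix $r\in\sum_{b\ne a}P_b$. For $q\in\Gamma^{(m)}$, the translate $q+r+P_a$ lies in $X$, and all its points are linked to $q+r$. If $q=q'+\gamma$ with $q'\in\Gamma^{(m-1)}$ and $\gamma\in\Gamma$, then $q+r\in q'+r+P_a$, so $q+r$ is linked to $q'+r$. Removing the summands of $q$ one at a time leads to $r\in P$. The choice $r=0$ gives the second assertion. ∎

The set $P$ does not depend on $m$, and $X$ contains both $P$ and $\Gamma^{(m)}$. If $\Gamma\subseteq\Phi(\Lambda)$, the decompositions can be chosen so that $P\subseteq\Lambda$.

### B. Structurally Balanced Networks

**Theorem III.3.** The following are equivalent for a library $\mathcal L$.

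(a) Every structurally balanced network over $\mathcal L$ with a unique NBS achieves bipartite consensus.

(b) No nonzero finitely generated subgroup of $\mathbb R^d$ is persistent.

Both hold when $h<\infty$. For rational libraries, there is an algorithm that decides whether they hold.

*Proof.* Assume (b). Take a positive network with all $\mathcal G_a$ connected, and let $x\in\mathbf{null}(L)$. Let $\Lambda$ be generated by the differences $x_i-x_j$. A path from $i$ to $j$ in $\mathcal G_a$ expresses $x_i-x_j$ as a sum of elements of the groups $S\cap\Lambda$ with $S\in\mathcal S_a$. So $\Lambda$ is persistent. By (b) it is zero, and $\mathbf{null}(L)=\mathbf 1\otimes\mathbb R^d$.

Conversely, let $\Lambda\ne\{0\}$ be persistent, with a finite generating set $\Gamma=-\Gamma$ containing $0$. Apply Lemma III.2 with $P\subseteq\Lambda$, and take $m$ so large that $P\subseteq\Gamma^{(m)}$. Every point of $X$ is then $a$-linked to $0$ for every $a$. By Lemma II.4, $\mathcal G(X)$ has a unique NBS. Its Laplacian null space contains $\mathbf 1\otimes\mathbb R^d$ and the nonconstant position state, so (a) fails.

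If $h<\infty$, every persistent group lies in $U_h=\{0\}$. The algorithm is given in Appendix A. ∎

A library can satisfy (b) and still have a nonzero persistent subspace. The difference appears in the speed of convergence. On a balanced network, the worst decay rate of the disagreement is $\lambda_{d+1}(L)$, the $(d+1)$-th smallest eigenvalue. Let $\rho(N)$ be its minimum over all balanced networks over $\mathcal L$ that have a unique NBS and at most $N$ agents.

**Theorem III.4.**

1. If $h<\infty$, then $cN^{-2h}\le\rho(N)\le CN^{-2h}$.
2. If $h=\infty$, then $\rho(N)\le C\exp(-cN^{\theta})$ for some $\theta>0$. For a rational library one can take $\theta=1$.
3. If $\mathcal L$ is rational and satisfies (b), then $\rho(N)\ge\exp(-CN)$.

The proof is in Appendix B. Rational libraries therefore fall into three classes.

| Nonzero persistent groups | Unique NBS suffices on balanced networks | $\rho(N)$ for large $N$ |
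|---|---|---|
| none | yes | $\Theta(N^{-2h})$ |
| some, but none finitely generated | yes | $e^{-\Theta(N)}$ |
| a finitely generated one | no | $0$ |

Section IV shows that all three classes and all finite depths occur.

### C. Structurally Imbalanced Networks

When imbalance is allowed, ordinary uniqueness is too weak a hypothesis.

**Proposition III.5.** Every network over $\mathcal L$ with a unique NBS achieves bipartite consensus if and only if the singular matrices of $\mathcal L$ have a common nonzero null vector. In that case no weakly connected network over $\mathcal L$ has a unique NBS.

*Proof.* Suppose there is a common null vector. Then a balancing set is an NBS exactly when it contains no definite edge. Reversing $\sigma$ on one continent preserves this property, so uniqueness forces a single continent. The definite edges then give every null vector the form $\sigma\otimes w$.

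Otherwise, take a minimal set of singular matrices $B_0,\dots,B_r\in\mathcal L$ with no common nonzero null vector. Put loops $-B_1,\dots,-B_r$ at agent 1, and join agent 2 to it by $B_0$. By minimality $\sigma=(1,1)$ gives an NBS, while $(1,-1)$ does not. However, $(0,u)\in\mathbf{null}(L)$ for every $u\in\mathbf{null}(B_0)$. ∎

Strong uniqueness excludes this counterexample. It is still necessary for bipartite consensus, and it agrees with uniqueness on balanced networks. Call $\mathcal L$ *decisive* if every network over $\mathcal L$ with a strongly unique NBS achieves bipartite consensus.

**Theorem III.6.**

1. Every library of depth one is decisive. On each network over it with a strongly unique NBS, all positive eigenvalues of $L$ are at least $cN^{-2}$.
2. No algorithm decides whether a library of integer matrices is decisive. This remains true for libraries of depth at most two, with a suitable fixed $d$ and a bounded number of matrices.

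The proof is in Appendix C. Any single network with integer weights can be tested by computing $\mathbf{null}(L)$. Part 2 therefore implies that the size of the smallest counterexample has no computable bound in terms of the library. The undecidability is caused by imbalance: on balanced networks with a unique NBS, the same libraries always give bipartite consensus at rate at least $cN^{-4}$.

## IV. Examples

All computations below are exact. Libraries specified by their null spaces are understood to contain the identity matrix as well.

**Example IV.1.** Suppose each $S\in\mathcal S$ is spanned by part of one basis $b_1,\dots,b_d$, as happens for commuting weights. The null spaces that miss $b_i$ lie in the span of the other basis vectors, so $h=1$.

The matrices $A_{def},A_1,\dots,A_5$ in the first example of [1] have this property for the basis $(1,\pm1,0,0)$, $(0,0,1,\pm1)$. Over these matrices, bipartite consensus is equivalent to strong uniqueness on every topology.

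The remaining matrix $A_6$ of that example has null vector $(0,1,0,0)$, and adding it destroys the equivalence. The positive triangle with weights $A_1,A_5,A_6$ has a unique NBS, but its agents can rest at $0$, $(1,-1,0,0)$ and $(1,1,0,0)$.

The next two examples share a construction. Take two disjoint nonempty finite classes of lines in $\mathbb R^m$, numbered $0$ and $1$. Add two basis vectors $\tau_0,\tau_1$, and use the null space $\ell+\mathbb R\tau_a$ for each line $\ell$ of class $a$.

Null spaces of different classes meet trivially, so every family in (3) contains a whole class. The vectors $v=\tau_1,\tau_0$ give exactly the two classes, together with $\{0\}$. Hence $\Phi$ is the intersection of the two class sums, and its values lie in $\mathbb R^m$.

**Example IV.2 (Algebraic integers).** Let $m=2$ and $t\in\mathbb R\setminus\{0,1\}$. Class 0 consists of the lines through the standard basis vectors $e_1,e_2$. Class 1 consists of those through $f_1=(1,1)$ and $f_2=(t-1,t)$. Then *a unique NBS suffices on all balanced networks over this library if and only if $t$ is not an algebraic integer.*

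To see this, note that a persistent group $\Lambda$ contains the components of each of its elements in both bases. We have

$$e_1=tf_1-f_2,\qquad e_2=f_2-(t-1)f_1.$$

If $\alpha e_1\in\Lambda$, then $\alpha tf_1\in\Lambda$, and so $\alpha te_1\in\Lambda$. If $\alpha e_2\in\Lambda$, then $\alpha f_2\in\Lambda$, and so $\alpha te_2\in\Lambda$. Thus $t\Lambda\subseteq\Lambda$. When $\Lambda$ is nonzero and finitely generated, $t$ is an eigenvalue of an integer matrix, hence an algebraic integer. Conversely, $\mathbb Z[t]^2$ is persistent because $\det(f_1,f_2)=1$, and it is finitely generated when $t$ is an algebraic integer.

For $t=2$, a counterexample is the complete graph on the points $(0,0),(0,1),(1,1),(1,2)$. For $t=1/2$ there is no balanced counterexample of any size. Since $\mathbb R^2$ is persistent, the worst rate in that case is $e^{-\Theta(N)}$.

**Example IV.3 (Every depth occurs).** Let $m\ge2$. Put the line through $e_1$ in class 1. For $2\le j\le m$, put the two lines through $e_j\pm e_{j-1}$ in class $j\bmod2$. Let $F_j=\mathbf{span}(e_1,\dots,e_j)$. Among the lines contained in $F_j$, those of class $j\bmod 2$ span $F_j$, and the others span $F_{j-1}$. Hence $U_k=F_{m-k}$ for $1\le k\le m$. The depth is $m$, and $\rho(N)=\Theta(N^{-2m})$.

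**Remark IV.4.** The results of [1], [3], [6]–[8] allow arbitrary weights and impose conditions on the trees or paths of a given network. Our hypotheses concern only the library and the NBS, so semidefinite paths may share nodes in any way.

For positive networks, Lemma II.4 corresponds to the cut condition of [9, Proposition 3.3]. The common-basis case of Example IV.1 and its triangle correspond to [9, Theorem 3.9] and [9, Example 3.4]. Theorem III.3 gives the exact boundary between these two behaviors.

The lower bound for $h=1$ is the usual path estimate for scalar graphs. The exponents $2h$ resemble the higher-gradient energies of the trusses in [10]. We know of no earlier classification of the libraries, of their worst rates, or of the decidability of the problem.

## V. Concluding Remarks

On balanced networks, the libraries for which a unique NBS guarantees bipartite consensus are exactly those without a nonzero finitely generated persistent group. A polynomial convergence rate is guaranteed exactly when the depth is finite. On imbalanced networks, depth one is a design rule that can be checked by linear algebra, and no algorithmic classification extends to depth two.

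We have not determined the exact rate for irrational libraries of infinite depth, or the worst rate on imbalanced networks at depths above one.

## Appendix

### A. The algorithm of Theorem III.3

We use two standard facts about the $p$-adic numbers.

* The first-order theory of the field $\mathbb Q_p$ is decidable, uniformly in $p$. The ring $\mathbb Z_p$ is definable in it, and the elements algebraic over $\mathbb Q$ form an elementary subfield [11], [12].
* Call a finitely generated subgroup $\Lambda\subset\mathbb Q^d$ a *lattice*. It is determined by its completions $\Lambda_p=\Lambda\otimes\mathbb Z_p$. Replacing finitely many of these by finitely generated $\mathbb Z_p$-modules with the same $\mathbb Q_p$-spans gives the completions of another lattice.

Let $\mathcal L$ be rational, and let $\Lambda\ne\{0\}$ be finitely generated and persistent. Choose a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb Q$ which, applied coordinatewise, does not annihilate $\Lambda$. Each $S\in\mathcal S$ has rational equations, so $\psi(S)\subseteq S$. Hence $\psi(\Lambda)$ is persistent. It thus suffices to decide whether a nonzero persistent lattice exists.

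Define $\Phi$ on $\mathbb Q_p^d$ by (3), using the same rational equations and the same families. Since $\mathbb Z_p$ is flat over $\mathbb Z$, we have $\Phi(\Lambda)_p=\Phi(\Lambda_p)$ for every lattice $\Lambda$.

The algorithm maintains a subspace $U\subseteq\mathbb Q^d$ that contains all persistent lattices. Initially $U=\mathbb Q^d$.

1. Replace $U$ by $\Phi(U)$ until it is stable. If $U=\{0\}$, report that (b) holds.
2. Choose a lattice $\Lambda^0$ spanning $U$. Each sum in (3) for $\Lambda^0$ spans $U$, so $\Phi(\Lambda^0)$ has finite index in $\Lambda^0$. Call the primes dividing this index *bad*. For all other primes, $\Lambda^0_p$ is persistent.
3. For each bad $p$, let $V_p$ be the span of all finitely generated persistent $\mathbb Z_p$-submodules of $U\otimes\mathbb Q_p$. Sums of persistent modules are persistent, so a single such module spans $V_p$.
4. If $V_p=U\otimes\mathbb Q_p$ for every bad $p$, replace the bad completions of $\Lambda^0$ by these modules. The resulting lattice is persistent, so report that (b) fails.
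5. Otherwise, choose a bad $p$ with $V_p\ne U\otimes\mathbb Q_p$. Replace $U$ by $U\cap V_p$ and return to step 1.

Step 5 retains every persistent lattice, because its completion is persistent. It also lowers $\dim U$, so the algorithm terminates.

It remains to compute $U\cap V_p$, which also performs the test in step 4. A finitely generated $\mathbb Z_p$-submodule of $\mathbb Q_p^d$ has $d$ generators. Hence $V_p$ is defined by an explicit first-order formula without parameters. So are the entries of the reduced row echelon matrix $B$ with kernel $V_p$, and these entries are therefore algebraic.

By the primitive element theorem, there are an integer combination $\xi$ of the entries, an irreducible $g\in\mathbb Q[T]$, and rational matrices $B_l$ such that

$$g(\xi)=0,\qquad B=\sum_{l<\deg g}\xi^lB_l.$$

Enumerate the candidates and test these identities in the theory of $\mathbb Q_p$ until they hold. The powers $\xi^l$ with $l<\deg g$ are independent over $\mathbb Q$. Thus $U\cap V_p=U\cap\bigcap_l\mathbf{null}(B_l)$. ∎

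### B. Proof of Theorem III.4

For a state $x$ of energy $\varepsilon^2$ on any network over $\mathcal L$, put $r_e=\operatorname{dist}(x_i-s_ex_j,S_e)$. The library is finite, so

$$\sum_er_e^2\le C\varepsilon^2.\tag{4}$$

All networks in this subsection are positive. For them,

$$\lambda_{d+1}(L)=\min_{x\notin\mathbf 1\otimes\mathbb R^d}\frac{x^TLx}{\operatorname{dist}(x,\mathbf 1\otimes\mathbb R^d)^2}.\tag{5}$$

Our constructions bound the numbers of both agents and edges. Remark II.5 therefore changes their size by a constant factor only, and it does not increase the quotient in (5) for the given state.

**Step 1: lower bound for finite depth.** Suppose every $\mathcal G_a$ is connected. Put $y_i=x_i-x_1$ and

$$\delta_k^2=\sum_i\operatorname{dist}(y_i,U_k)^2.$$

For an edge $e=(j,l)$, inequality (1) gives

$$\operatorname{dist}(y_j-y_l,S_e\cap U_k)\le C\big(r_e+\operatorname{dist}(y_j,U_k)+\operatorname{dist}(y_l,U_k)\big).$$

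Sum this along a simple path from $1$ to $i$ in $\mathcal G_a$. By (4) and the Cauchy–Schwarz inequality,

$$\operatorname{dist}\Big(y_i,\sum_{S\in\mathcal S_a}(S\cap U_k)\Big)\le C\sqrt N(\varepsilon+\delta_k).$$

This holds for every $a$, so by (1) the same bound holds for $\operatorname{dist}(y_i,U_{k+1})$. Hence $\delta_{k+1}\le CN(\varepsilon+\delta_k)$. Since $\delta_0=0$ and $U_h=\{0\}$,

$$\operatorname{dist}(x,\mathbf 1\otimes\mathbb R^d)\le\delta_h\le CN^h\varepsilon.$$

By (5), $\rho(N)\ge cN^{-2h}$.

**Step 2: upper bound for finite depth.**

*Claim.* For each $k\ge0$ and $0\ne u\in U_k$ there is a constant $C$ with the following property. For every $n\ge1$, some positive network with at most $Cn$ agents and edges has all $\mathcal G_a$ connected, and has a state of energy at most $Cn^{-2k-1}$ that takes the values $0$ and $u$. We call two agents carrying these values the terminals.

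For $k=0$, use a definite path with the states $0,u/n,\dots,u$.

Now let $0\neq u\in U_{k+1}=\Phi(U_k)$. Apply Lemma III.2 with $\Gamma=\{0,u\}$, $m=n$ and $P\subseteq U_k$. Then $\mathcal G(X)$ has $O(n)$ agents and edges. Give it the position state. For each nonzero $p\in P$, attach the network supplied by the induction hypothesis for $p$, identifying its terminals with the agents $0$ and $p$.

By the lemma, every directional graph of the result is connected. Since $P$ does not depend on $n$, the size is $O(n)$ and the energy is $O(n^{-2k-1})$. The state takes the values $0$ and $nu$. Dividing it by $n$ gives energy $O(n^{-2k-3})$ and proves the claim.

Fix $0\ne u\in U_{h-1}$ and take the network of the claim. Attach $n$ leaves to each terminal by definite edges, and give them the state of that terminal. The energy remains $O(n^{-2h+1})$, and the denominator of (5) is at least $n\|u\|^2/2$. Taking $n$ proportional to $N$ gives $\rho(N)\le CN^{-2h}$.

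**Step 3: infinite depth.** Let $b_1,\dots,b_r$ be a basis of the nonzero persistent subspace $U=U_d$. Fix decompositions

$$b_i=\sum_{S\in\mathcal S_a}b_{i,a,S},\qquad b_{i,a,S}\in S\cap U.\tag{6}$$

Let $t_1,\dots,t_\nu$ generate the additive group generated by the coordinates of all the $b_{i,a,S}$ in this basis. For a rational library we choose the basis and decompositions rational. That group is then cyclic, and we take $\nu=1$.

Choose an integer $q\ge2\max_l|t_l|$. With $\alpha$ ranging over multi-indices of total degree $j$, put

$$\Gamma_j=\{0\}\cup\{\pm q^{-j}t^\alpha b_i:\ |\alpha|=j,\ 1\le i\le r\}.$$

This set has at most $1+2d(j+1)^{\nu-1}$ elements, each of norm at most $C2^{-j}$.

Multiplying (6) by $\pm q^{-j}t^\alpha$ gives decompositions of the elements of $\Gamma_j$. Each resulting summand is an integer combination of the vectors $q^{-j-1}t^\alpha t_lb_{i'}\in\Gamma_{j+1}$, with coefficients bounded independently of $j$ and $\alpha$. Let $P^j$ be the set $P$ of Lemma III.2 for these decompositions. There is thus one integer $m$ such that

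$$P^j\subseteq\Gamma_{j+1}^{(m)}\quad\text{for all }j.$$

Put $X_j=\Gamma_j^{(m)}+P^j$, and let $X=X_0\cup\dots\cup X_k$ with $k\ge1$. For $j<k$, each point of $X_j$ is $a$-linked to a point of $P^j$, which is in turn $a$-linked to $0$ in $X_{j+1}$. Each point of $X_k$ is $a$-linked to a point of $P^k$. Add to $\mathcal G(X)$ a definite edge from $0$ to each nonzero point of $P^k$. All directional graphs are now connected.

This network has at most $Ck^\beta$ agents and edges, where $\beta=1+2m(\nu-1)$. In the position state only the added edges carry energy, and their total is at most $Ck^\beta4^{-k}$. The denominator of (5) is at least $\|b_1\|^2/2$, because $0,b_1\in X$. Taking $k$ proportional to $N^{1/\beta}$ proves part 2 with $\theta=1/\beta$. For rational libraries $\beta=1$.

**Step 4: lower bound for rational libraries.** Under (b), a positive network with a unique NBS has $\mathbf{null}(L)=\mathbf 1\otimes\mathbb R^d$. Go through its edges, keeping an edge only if it reduces the null space of those already kept. This leaves at most $dN$ edges. Their Laplacian $L'$ has the same null space and satisfies $L'\preceq L$.

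Let $D$ be a common denominator of the library entries. The product of the positive eigenvalues of $DL'$ is, up to sign, a nonzero coefficient of its characteristic polynomial. It is therefore at least $1$. Since $\mu\le e^\mu$ for all $\mu$, the product of all but the smallest of them is at most $\exp(\operatorname{tr}DL')\le e^{CN}$. Hence

$$\lambda_{d+1}(L)\ge\lambda_{d+1}(L')\ge D^{-1}e^{-CN},$$

which proves part 3. ∎

### C. Proof of Theorem III.6

**Part 1.** Let the strongly unique NBS have $\sigma=\mathbf 1$. Let $W\ne\{0\}$ be the intersection of the null spaces of the negative edges, with $W=\mathbb R^d$ if there are none. Then $\mathbf 1\otimes W\subseteq\mathbf{null}(L)$. Put $T_a=\sum_{S\in\mathcal S_a}S$. Depth one means that $\bigcap_aT_a=\{0\}$.

Let $x$ have energy $\varepsilon^2$. If $\mathcal G_a$ is of positive type, summing along a path and using (4) gives

$$\operatorname{dist}(x_i-x_1,T_a)\le C\sqrt N\varepsilon.\tag{7}$$

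If $\mathcal G_a$ is of negative type, walk from $i$ to a negative cycle, around it, and back. The walk can be chosen to use at most $N$ distinct edges, each at most twice. Hence $\operatorname{dist}(2x_i,T_a)\le C\sqrt N\varepsilon$ for every $i$, and (7) holds again.

By (1), $\|x_i-x_1\|\le C\sqrt N\varepsilon$. Every negative edge then gives $\operatorname{dist}(2x_1,S_e)\le C\sqrt N\varepsilon$. Applying (1) to the distinct null spaces of these edges yields $\operatorname{dist}(x_1,W)\le C\sqrt N\varepsilon$. Therefore

$$\operatorname{dist}(x,\mathbf 1\otimes W)\le CN\varepsilon.$$

This proves both $\mathbf{null}(L)=\mathbf 1\otimes W$ and the eigenvalue bound.

**Part 2.** By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is a polynomial equation with integer coefficients and one integer parameter whose solvability in integers is undecidable as the parameter varies. By naming intermediate results, write it as a system in a fixed number of unknowns $k_1,\dots,k_n$, with equations of the forms

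$$k_i=b\quad(b\in\mathbb Z),\qquad k_i+k_j=k_l,\qquad k_ik_j=k_l.\tag{8}$$

We construct a library that is decisive exactly when (8) has no integer solution.

*Linearization.* This step is a version of the usual encoding of polynomials by linear matrix pencils [14]. Let $F=\mathbb R^{n+1}$, with coordinates numbered $0,\dots,n$. Write elements of $F^{n+1}$ as $p=(y,y^1,\dots,y^n)$. Let $H\subseteq F^{n+1}$ be the subspace defined by $y_i=y^i_0$ for $1\le i\le n$, together with

$$y_i=by_0,\qquad y_i+y_j=y_l,\qquad y^i_j=y_l$$

for the respective equations of (8). Then (8) is solvable if and only if

$$\text{some }p\in H\text{ has }y\ne0\text{ and }y^i\in\mathbb Zy\text{ for all }i.\tag{9}$$

Indeed, a solution gives $y=(1,k_1,\dots,k_n)$ and $y^i=k_iy$. Conversely, $y^i=k_iy$ implies $y_i=k_iy_0$, so $y_0\ne0$. Dividing the equations of $H$ by $y_0$ gives (8).

*The library.* A state is a triple $(p,u,\tau)$ with $p\in F^{n+1}$, $u\in F$ and $\tau=(\tau_*,\tau_0,\dots,\tau_n)\in\mathbb R^{n+2}$. Consider the following sets of linear functions of $p$:

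$$\mathcal F_0=\{0,\ 2y\},\qquad\mathcal F_i=\{0,\ y^i,\ y^i+y\}\quad(1\le i\le n).$$

Class $*$ consists of the subspace $S_*$ below, and class $i$ consists of the subspaces $S_{i,f}$ with $f\in\mathcal F_i$:

$$S_*=\{p=0,\ \tau_*=0\},\qquad S_{i,f}=\{p\in H,\ 2u=f(p),\ \tau_i=0\}.$$

Each is the kernel of an explicit nonzero integer matrix $B$. The library consists of the matrices $B^TB$ and the identity. The dimension depends only on $n$, and there are at most $3n+4$ matrices.

The unit vector along $\tau_a$ lies in all these subspaces except those of class $a$. Hence the definite edges and the edges of class $a$ together form a directional graph, which we denote by $\mathcal G^a$. It follows that $U_1\subseteq\{p=0,\tau=0\}$. This subspace meets each $S_{0,f}$ trivially, so $U_2=\{0\}$ and the depth is at most two.

*A counterexample gives a solution.* Suppose a network has a strongly unique NBS, with $\sigma=\mathbf 1$, but does not achieve bipartite consensus. Then it has a nonconstant null vector $x$. All definite edges are positive, since the negative edges form an NBS.

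By Lemma II.4, a quantity $w$ that satisfies $w_j=s_ew_l$ on all edges of some directional graph is the same at every agent, and is zero if that graph is of negative type. This applies to $\tau_a$ on $\mathcal G^a$ and to $p$ on $\mathcal G^*$. So $p$ and $\tau$ are constant in $x$, and $u$ is not.

For $0\le i\le n$, a positive edge $(j,l)$ of $\mathcal G^i$ now gives $u_j=u_l$. A negative edge with null space $S_{i,f}$ gives

$$p\in H,\qquad u_j+u_l=f(p).\tag{10}$$

Since $u$ is not constant, every $\mathcal G^i$ is of negative type. In particular, $p\in H$.

Following a negative closed walk from $j$ in $\mathcal G^0$ gives $u_j\equiv-u_j$ modulo $2\mathbb Zy$. Hence $u_j\in\mathbb Zy$ for every agent $j$, and $y\ne0$ because $u$ is not constant.

Now fix $i\ge1$. If every negative edge of $\mathcal G^i$ had $f=0$, then $u$ would vanish everywhere. So (10) holds on some edge with $f(p)=y^i$ or $f(p)=y^i+y$. Thus $y^i\in\mathbb Zy$, which proves (9).

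*A solution gives a counterexample.* Given a solution $k$, take $y=(1,k_1,\dots,k_n)$, $y^i=k_iy$ and $R=1+\max_i|k_i|$. The agents are the integers $\ell\in[-R,R]$. Join consecutive agents by positive edges with null space $S_*$. For each $i$ and $f\in\mathcal F_i$, join $\ell$ and $\ell'$ by a negative edge with null space $S_{i,f}$ whenever $(\ell+\ell')y=f(p)$. Loops are included, and Remark II.5 makes the network simple.

The unit vector along $\tau_*$ shows that $\sigma=\mathbf 1$ gives an NBS. The state $x_\ell=(p,\ell y,0)$ is a nonconstant null vector, so bipartite consensus fails. It remains to check strong uniqueness.

Let $z\otimes v\in\mathbf{null}(L)$ with $v\ne0$. If $v\notin S_*$, the positive edges make $z$ constant.

Otherwise $v=(0,u,\tau)$ with $\tau_*=0$, and either $u\ne0$ or some $\tau_i\ne0$. In both cases there is a class $i\in\{0,\dots,n\}$ none of whose members contains $v$. Its edges with $f=0$ give $z_{-\ell}=-z_\ell$, and in particular $z_0=0$. Its edges with $\ell+\ell'=b$ then give $z_\ell=z_{\ell+b}$ whenever both indices are in range.

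* If $i=0$, then $z$ has period $2$, and the loop at $1$ gives $z_1=0$. So $z=0$.
* If $i\ge1$, then $z$ has periods $\kappa$ and $\kappa+1$, where $\{\kappa,\kappa+1\}=\{|k_i|,|k_i+1|\}$ and $\kappa<R$. For $-R\le\ell<R$, at least one of $\ell+\kappa+1$ and $\ell-\kappa$ is in range. The value of $z$ there equals both $z_\ell$ and $z_{\ell+1}$. So $z$ is constant, and therefore zero.

Hence the NBS is strongly unique. The library is thus decisive exactly when (8) has no integer solution, which completes the proof. ∎
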